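\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UE}{\overline{\mathbb{E}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[Arrow's Theorem under Maxmin Expected Utility]{Arrow's Theorem under Maxmin Expected Utility:\\ One Deductible or Infinitely Many Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal Insurance, Deductible, Ambiguity, Multiple Priors, No-Sabotage Condition, Layer Insurance}

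\begin{abstract}
We determine the sets of priors for which Arrow's theorem of the deductible holds. The insured is a Maxmin-Expected Utility maximizer with a differentiable concave utility and a weak$^*$-compact set of countably additive priors. The insurer is risk-neutral and has an atomless belief. A deductible is optimal for every bounded loss if and only if the set of priors is closed under one operation: truncating a likelihood ratio and redistributing the excess below the truncation level. For linear utility, the largest cost of using a deductible on a loss bounded by one equals the total variation distance by which this closure fails. When the priors are atomless, we also prove a dichotomy. Either the deductible is always optimal, or there is a continuously distributed loss for which every optimal no-sabotage contract has a marginal indemnity of infinite variation. In the second case, any prescribed sequence of layers of small total length occurs in the unique optimal no-sabotage contract of some loss. The dichotomy extends to variational and ambiguity-averse smooth preferences over such sets of priors.
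\end{abstract}

\maketitle

\section{Introduction}

Arrow \cite{Arrow} showed that a risk-averse decision maker (DM) who shares the beliefs of a risk-neutral insurer should buy full coverage above a deductible. Much of the force of this theorem comes from its quantifier. It holds for \emph{every} loss, so the form of the contract can be chosen before anything is known about the risk to be insured.

\subsection*{Deductibles under Ambiguity}
Machina \cite{Machina} raised the question of how far the classical results on insurance extend to ambiguous beliefs. For the smooth model of Klibanoff et al.\ \cite{KMM}, sufficient conditions for a deductible are given by Alary et al.\ \cite{AGT}, Gollier \cite{Gollier}, and Chi et al.\ \cite{CPW}. The last two papers also exhibit other contracts, including some with several layers.

Birghila, Boonen and Ghossoub \cite{BBG} study the Maxmin-Expected Utility (MEU) model of Gilboa and Schmeidler \cite{GS}. They describe the optimal indemnity through a worst-case prior, both with and without the \emph{no-sabotage} condition, which requires the indemnity and the retention to be nondecreasing in the loss. They obtain deductibles in examples, and layer contracts for linear utility. Since the worst-case prior is implicit, three questions remain. Which sets of priors preserve Arrow's theorem? Does the no-sabotage condition enlarge this class? When the theorem fails, can it be replaced by a weaker one, such as the optimality of finitely many layers?

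\subsection*{This Paper's Contribution}
We answer these questions for a risk-neutral insurer with an atomless belief $Q$, and an arbitrary convex, weak$^*$-compact set $\C$ of countably additive priors. As in Arrow's theorem, preferences are held fixed and the loss ranges over all bounded nonnegative random variables.

Say that a probability $P'$ \emph{caps} a prior $P$ if $P\wedge cQ\le P'\le cQ$ for some constant $c\geq1$. Our first result, Theorem~\ref{thm:free}, is that the deductible is optimal for every loss if and only if $\C$ is closed under capping. The criterion does not involve the utility function, the initial wealth or the premium. It also has an exact quantitative form. For linear utility and losses bounded by one, the largest possible cost of using the deductible is the largest total variation distance from a capped prior to $\C$.

Our main result, Theorem~\ref{thm:main}, assumes in addition that the priors are atomless. It shows that three apparently weaker properties are each equivalent to closure under capping:
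\begin{itemize}
\item the deductible is always optimal among no-sabotage contracts;
\item the no-sabotage condition is always costless;
\item every continuously distributed loss has an optimal no-sabotage contract whose marginal indemnity has bounded variation.
\end{itemize}
Contracts with finitely many layers, piecewise linear contracts and convex contracts all have marginal indemnities of bounded variation. Hence none of these families can replace the deductible in a theorem valid for all losses, unless the deductible was already optimal. In particular, outside this class the layer contracts of \cite{BBG} cannot always be taken to have finitely many layers. Theorem~\ref{thm:wild} shows more: any sequence of layers of small total length appears in the unique optimal no-sabotage contract of some loss.

The sets that are closed under capping include the R\'enyi balls around $Q$, and also many sets that are not law-invariant under $Q$. Ambiguity can even restore Arrow's theorem. With a single prior, any disagreement with the insurer destroys it, whereas Example~\ref{ex:core} gives a set of priors that tolerates disagreement up to an explicit threshold.

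\subsection*{Other Related Literature}
For preferences that depend only on the distribution of wealth, Gollier and Schlesinger \cite{GSch} derive Arrow's theorem from second-order stochastic dominance. In the same setting, Vergnaud \cite{Vergnaud} ties it to a weaker notion of risk aversion, and Maccheroni et al.\ \cite{MMWW} characterize risk attitudes by insurance choices. We do not assume law invariance.

For a single prior that differs from the insurer's, Marshall \cite{Marshall} observes that suitably chosen beliefs can produce contracts of almost any form. Theorem~\ref{thm:wild} is in the same spirit, but the beliefs are given to us and only the loss is chosen. For a fixed loss and a single prior, Ghossoub \cite{Ghossoub} obtains a variable deductible, and Chi \cite{Chi} characterizes the optimality of a straight deductible among no-sabotage contracts by a hazard rate order. Our results quantify over losses, so they do not conflict with positive results for one particular loss. Finally, truncated likelihood ratios are familiar from Huber's robust tests \cite{Huber}.

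Section~\ref{sec:setup} introduces the model and Section~\ref{sec:main} contains the main results. Section~\ref{sec:general} extends the dichotomy beyond MEU, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The construction for continuous losses is in Appendix~\ref{app}.

\section{Setup and Preliminaries}\label{sec:setup}

Let $(S,\Sigma)$ be a measurable space, let $B(\Sigma)$ be the space of bounded measurable functions on it, and let $B^+(\Sigma)$ be the positive cone. We use Lyapunov's theorem in the following form \cite{DWW}. If $m_1,\dots,m_n$ are finite atomless signed measures and $\theta:S\to[0,1]$ is measurable, then there is an event $B$ with $m_i(B)=\int\theta\,dm_i$ for all $i$.

\subsection{Preferences}
The DM evaluates a terminal wealth $W$ by $\min_{P\in\C}\E_P[u(W)]$. The insurer is risk-neutral with belief $Q$. The next assumption is in force throughout.

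\begin{assumption}\label{A1}
The probability measure $Q$ is atomless. The set $\C$ is a nonempty, convex, weak$^*$-compact set of countably additive probabilities. The function $u:\mathbb R\to\mathbb R$ is strictly increasing, concave and continuously differentiable.
\end{assumption}

The conditions on $\C$ and $u$ are those of \cite{BBG}, and $u$ may be linear. The following assumption is used only where it is stated. It holds if all priors are absolutely continuous with respect to $Q$, but it also allows singular priors.

\begin{assumption}\label{A2}
Every $P\in\C$ is atomless.
\end{assumption}

The set $\C$ is weakly compact \cite{MM}, and is therefore dominated by a finite measure \cite[IV.9.2]{DS}. By the Halmos--Savage lemma, it is dominated by a countable mixture $\bar P$ of its elements. Put $\nu:=(Q+\bar P)/2$. The densities of the priors are uniformly integrable in $L^1(\nu)$, by the Dunford--Pettis theorem. Under Assumption~\ref{A2}, $\nu$ is atomless.

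Fix an initial wealth $W_0$, a premium $\Pi_0>0$ and a safety loading $\rho\ge0$. Put $\pi:=\Pi_0/(1+\rho)$ and
\[
\ell(r):=u(W_0-\Pi_0)-u(W_0-\Pi_0-r),\qquad \UE[f]:=\max_{P\in\C}\E_P[f],\qquad \Phi(R):=\UE[\ell(R)].
\]
The function $\ell$ is convex, with $\ell(0)=0$ and $\ell'>0$. The number $\Phi(R)$ is the DM's disutility from a retained loss $R$. It has two properties:
\begin{enumerate}[label=($\Phi$\arabic*)]
\item\label{P1} $\Phi$ is convex and nondecreasing on $B(\Sigma)$;
\item\label{P2} on uniformly bounded sets, $\Phi$ is uniformly continuous for the $L^1(\nu)$ distance.
\end{enumerate}

\subsection{Admissible Indemnity Functions}
A \emph{loss} is any $X\in B^+(\Sigma)$ with $\E_Q[X]>\pi$. (If $\E_Q[X]\leq\pi$, full insurance is affordable.) Let $\I$ be the set of indemnities $Y=I(X)$ with $I$ Borel and $0\le I(x)\le x$. Let $\hI\subset\I$ be the set of those that satisfy the no-sabotage condition, that is, for which $I$ is nondecreasing and $1$-Lipschitz. For $\mathcal F=\I$ or $\mathcal F=\hI$, the DM solves
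\begin{equation}\label{prob}
\inf\big\{\Phi(X-Y):\ Y\in\mathcal F,\ \E_Q[Y]\le\pi\big\}.\tag{$P$}
\end{equation}
\emph{The deductible} is the indemnity $(X-d)_+$, where $d>0$ solves $\E_Q[(X-d)_+]=\pi$. Its retention is $X\wedge d$.

\subsection{Capping and Flattening}

\begin{definition}
Let $P$ be a probability, and let $p$ be the density of its absolutely continuous part with respect to $Q$. A probability $P'\ll Q$ \emph{caps} $P$ if, for some constant $c\ge1$,
\[
p\wedge c\le \frac{dP'}{dQ}\le c\qquad Q\text{-a.s.}
\]
The set $\C$ is \emph{closed under capping} if it contains every probability that caps one of its elements.
\end{definition}

We measure the failure of this property by
\[
\Delta:=\sup\Big\{\inf_{\tilde P\in\C}\ \sup_{A\in\Sigma}|P'(A)-\tilde P(A)|:\ P'\text{ caps some }P\in\C\Big\}.
\]
Thus $\C$ is closed under capping if and only if $\Delta=0$. Taking $c=1$ shows that such a set contains $Q$. The corresponding operation on payoffs is the following.

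\begin{definition}
Let $f\in B^+(\Sigma)$. Let $B$ be an event with $Q(B)>0$ such that $f\le d:=\E_Q[f\mid B]$ on $S\setminus B$. Then $g:=d\one_B+f\one_{S\setminus B}$ is called a \emph{flattening} of $f$.
\end{definition}

Our negative results all come from the condition
\begin{equation}\label{fail}
\Phi(g)>\Phi(f)\quad\text{for some }f\in B^+(\Sigma)\text{ and some flattening }g\text{ of }f.
\end{equation}

\section{Optimal Indemnity Functions}\label{sec:main}

\subsection{Without the No-Sabotage Condition}

\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{A1} holds, and let $\mathcal F=\I$.
\begin{enumerate}[label=(\alph*)]
\item For every loss $X\le M$, the disutility $\Phi(X\wedge d)$ of the deductible exceeds the value of Problem~\eqref{prob} by at most $\ell(M)\,\Delta$.
\item If $u(x)=x$, the supremum of this excess over all premiums and all losses $X\le1$ equals $\Delta$.
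\item For any given $u$, $W_0$ and $\Pi_0$, the deductible is optimal for every loss if and only if $\C$ is closed under capping. If $\C$ is not closed under capping, then \eqref{fail} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $P\in\C$ attain the maximum in $\Phi(X\wedge d)$, and let $B:=\{X\ge d\}$. Since $Q(B)>0$, there is $c\ge1$ such that
\begin{equation}\label{cap}
p':=c\one_B+(p\wedge c)\one_{S\setminus B}
\end{equation}
is the density of a probability $P'$. This probability caps $P$. The function $\ell(d)-\ell(X\wedge d)$ is nonnegative and vanishes on $B$, and $P'\le P$ off $B$. Hence $\Phi(X\wedge d)\le\E_{P'}[\ell(X\wedge d)]$.

Let $R$ be the retention of a feasible indemnity. We have, pointwise,
\[
p'\,\big(\ell(R)-\ell(X\wedge d)\big)\ge c\,\ell'(d)\,(R-X\wedge d).
\]
On $B$ this is the convexity of $\ell$. Off $B$ it follows from $R\le X<d$ and $p'\le c$. The right-hand side has nonnegative $Q$-mean. Since $0\le\ell(R)\le\ell(M)$, we obtain
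\[
\Phi(X\wedge d)\le\E_{P'}[\ell(R)]\le\Phi(R)+\ell(M)\,\Delta.
\]

(b) Let $0<\delta<\Delta$. By the minimax theorem, the distance from a probability $P'$ to $\C$ is $\sup_{0\le f\le1}(\E_{P'}[f]-\UE[f])$. So there are $P\in\C$, a probability $P'$ that caps $P$ with some constant $c$, and a function $f$ with values in a compact subset of $(0,1)$, such that
\[
\E_{P'}[f]>\UE[f]+\delta.
\]
By Lyapunov's theorem we may assume, without changing $\E_{P'}[f]$, that the density of $P'$ equals $c$ on an event $B_0$ and $p\wedge c$ elsewhere. Enlarge $B_0$ by $\{p\ge c\}$ and by a $Q$-null set that carries the singular part of $P$. Then $P'=cQ$ on $B_0$, and $P'=P\le cQ$ off $B_0$. Moreover $Q(B_0)>0$, since otherwise $P'=P\in\C$.

Choose $d\in[\inf f,\sup f]$ such that $g:=d\one_{B_0}+(f\wedge d)\one_{S\setminus B_0}$ has the same $Q$-mean as $f$. Then $g$ is the flattening of $f$ on $B:=B_0\cup\{f\ge d\}$. It is constant on $B_0$, so $\E_P[g]=\E_{P'}[g]$. Also
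\[
\E_{P'}[g-f]=\int(f-g)\,d(cQ-P')=\int_{S\setminus B_0}(f-d)_+\,d(cQ-P')\ge0.
\]
Therefore
\begin{equation}\label{gap}
\UE[g]>\UE[f]+\delta.
\end{equation}
Let $X:=d+(1-d)f$ on $B$, and $X:=f$ off $B$. Then $f\le X\le1$ and $X\wedge d=g$. Since $X>d$ on $B$ and $X<d$ off $B$, the function $f$ is a function of $X$. For the premium with $\pi=\E_Q[X-f]$, the retention $f$ is feasible and $g$ is the retention of the deductible. Together with (a), this proves (b).

(c) If $\Delta=0$, apply (a). Otherwise take $f,g,B,d$ as in \eqref{gap}. As $\varepsilon\downarrow0$, we have $\Phi(\varepsilon f)/\varepsilon\to\ell'(0)\UE[f]$, and likewise for $g$. Hence $\Phi(\varepsilon g)>\Phi(\varepsilon f)$ for small $\varepsilon$, which is \eqref{fail}. If also $\varepsilon d\le\pi$, consider the loss $\varepsilon f+\pi\one_B/Q(B)$. Its deductible has retention $\varepsilon g$, while $\varepsilon f$ is a feasible retention.
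\end{proof}

When $\Delta=0$, the proof also gives a saddle point. It consists of the deductible and the prior \eqref{cap}, which agrees with the insurer's belief conditionally on $\{X\geq d\}$.

\subsection{With the No-Sabotage Condition}

The contracts that beat the deductible in the proof above need not be monotone. One might therefore expect the no-sabotage condition to rescue the deductible, or at least to keep optimal contracts simple. It does neither.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, and fix $u$, $W_0$ and $\Pi_0$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The set $\C$ is closed under capping.
\item For every loss, the deductible is optimal in $\I$.
\item For every loss, the deductible is optimal in $\hI$.
\item For every loss, Problem~\eqref{prob} has the same value for $\I$ and for $\hI$.
\item For every loss with a continuous distribution under $Q$, there is an optimal $I(X)$ in $\hI$ such that $I'$ agrees a.e.\ with a function of bounded variation.
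\end{enumerate}
\end{theorem}

The difficulty is that $\C$ is arbitrary, so that the worst-case prior may be nonunique and may jump when the loss is modified. We therefore construct the retention first, keep control of all its subgradients, and define the loss only at the end.

Until the proof of Theorem~\ref{thm:main}, we use only \ref{P1}, \ref{P2}, and the facts that $\nu$ is atomless and $Q\le2\nu$. Let $\partial\Phi(R)$ be the subdifferential of $\Phi$ on $B(\Sigma)$. It is nonempty and weak$^*$-compact, because $\Phi$ is convex and norm-continuous. Each $\xi\in\partial\Phi(R)$ satisfies
\[
0\le\xi(A)\le\Phi(R+\one_A)-\Phi(R).
\]
By \ref{P2}, the subgradients over a uniformly bounded set of functions $R$ thus form a bounded family of measures that is uniformly absolutely continuous with respect to $\nu$.

For an event $A$ with $Q(A)>0$, write
\[
[A]:=\frac{\xi(A)}{Q(A)}.
\]
This is the marginal value of coverage on $A$ per unit of expected indemnity. We say that an inequality between such ratios and constants \emph{holds at $R$} if it holds for every $\xi\in\partial\Phi(R)$.

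\begin{lemma}\label{lem:tools}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \emph{(Stability.)} A strict inequality that holds at $R$ continues to hold if $R$ and the events involved are changed by sufficiently little in $L^1(\nu)$, with $R$ staying in a given uniformly bounded set.
\item \emph{(Transfer.)} Suppose that $R$ equals a constant $z_0$ on an event $F$, and that $[F]<\alpha$ at $R$. Let $z<z_0$. There are events $D\subset F$, with $Q(D)>0$ and $\nu(D)$ arbitrarily small, such that $[D]<\alpha$ at $z\one_D+R\one_{S\setminus D}$. The same is true with $[F]>\alpha$, $z>z_0$ and $[D]>\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R_n\to R$ boundedly in $L^1(\nu)$, and let $\xi_n\in\partial\Phi(R_n)$. Along a subsequence, the densities of $\xi_n$ converge weakly in $L^1(\nu)$ to that of a measure $\xi$. Uniform integrability gives $\int(R_n-R)\,d\xi_n\to0$, so $\xi\in\partial\Phi(R)$. It also gives $\xi_n(A_n)\to\xi(A)$ whenever $\nu(A_n\triangle A)\to0$. A sequence of violations would therefore produce a violation at $R$.

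(b) Fix $\xi\in\partial\Phi(R)$ and a small $\theta>0$. By Lyapunov's theorem, choose $D\subset F$ whose measures under $Q$, $\nu$ and $\xi$ are $\theta$ times those of $F$. If $\xi'$ is any subgradient at the modified function, monotonicity of the subdifferential gives $(z-z_0)(\xi'(D)-\xi(D))\ge0$. Both claims follow.
\end{proof}

We call the operation in (b) a \emph{transfer of $D$ to level $z$}. The next lemma provides one supply of states that can be transferred down and another that can be transferred up.

\begin{lemma}\label{lem:pivot}
Suppose that \eqref{fail} holds. There is a simple function $R>0$, all of whose level sets have positive $Q$-measure, with the following property. Let $L$ be its top level set. There are an upper level set $A\ne S$ of $R$, an event $H\subset S\setminus A$ on which $R$ is constant, and numbers $\alpha<\beta$, such that $Q(H)>0$ and, at $R$,
\begin{gather}
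[L]<\alpha<[A]<\beta<[H],\label{piv1}\\
[A']<[A]\quad\text{for every other nonempty upper level set $A'$ of $R$, including $S$.}\label{piv2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: a reversal between the top two levels.}
Take $f,g,B,d$ from \eqref{fail}. Approximate $f$ uniformly, and add small constants on $S$ and on $B$. We may thus assume that $f$ is simple and positive, and that $f<d$ off $B$. Consider the partition generated by $f$ and $B$. If one of its cells is $Q$-null, enlarge it by a small piece of positive $Q$-measure taken from another cell. By \ref{P2}, the strict inequalities survive. So we may assume that all cells have positive $Q$-measure.

For small $\theta>0$, the function $f_\theta:=g+\theta(f-g)$ is larger everywhere on $B$ than anywhere off $B$, and $\Phi(f_\theta)<\Phi(g)$ by convexity. Replace $f_\theta$ by its $Q$-average on the union of its top two level sets, and repeat. After finitely many steps we reach $g$. One of the steps, say from $f'$ to $g'$, strictly increases $\Phi$.

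Let $F_1,\dots,F_n$ be the level sets of $f'$ in increasing order, and put $A_i:=F_i\cup\dots\cup F_n$. Choose $R$ on the open segment from $f'$ to $g'$ with $\Phi(R)>\Phi(f')$. It has the same level sets as $f'$. Every $\xi\in\partial\Phi(R)$ satisfies $\int(f'-g')\,d\xi<0$. This says that $[F_n]<[F_{n-1}]$, and hence $[F_n]<[A_{n-1}]$.

The convex function $(z_1,\dots,z_n)\mapsto\Phi(\sum z_i\one_{F_i})$ is differentiable on a dense set. After a small change in the values of $R$, the numbers $\xi(F_i)$ are therefore the same for all subgradients. By stability, there is then a number $\alpha$ with
\begin{equation}\label{rev}
[F_n]<\alpha<[A_{n-1}]\quad\text{at }R.
\end{equation}

\emph{Step 2: an event that beats all upper level sets.}
For $i=1,\dots,n-1$ in turn, transfer a small event $D_i\subset F_n$ to the level of $F_i$, and update $R$ and the sets $F_j$, $A_j$ accordingly. By Lemma~\ref{lem:tools}, we can arrange that \eqref{rev} and $[D_i]<\alpha$, for all $i<n$, hold at the end. Perturb the values of $R$ again so that the ratios $[A_i]$ do not depend on the subgradient.

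Let $\lambda:=\max_i[A_i]$. By \eqref{rev}, $\lambda>\alpha$ and the maximum is attained at some $j<n$. Put $E:=A_j\setminus D_j$. Then $E\supset A_{j+1}$ and $Q(E\setminus A_{j+1})>0$. At $R$ we have
\[
[E]>\beta:=\frac{\lambda Q(A_j)-\alpha Q(D_j)}{Q(A_j)-Q(D_j)}>\lambda.
\]

\emph{Step 3: the event $A$.}
Repeated use of Lyapunov's theorem gives an increasing family of events $A(t)$, $t\in[0,1]$, from $A_{j+1}$ to $E$, along which $Q$ and $\nu$ are affine in $t$. The maximum of $[A(t)]$ over $\partial\Phi(R)$ is continuous in $t$. It is at most $\lambda$ for $t=0$ and exceeds $\beta$ for $t=1$. Choose $A=A(t)$ for which it equals some $\mu_0\in(\lambda,\beta)$.

Replace $R$ by $R+\varepsilon\one_A$. The upper level sets are now $A_1,\dots,A_n$ and $A$. Monotonicity of the subdifferential gives $[A]\ge\mu_0$ at the new function. For small $\varepsilon>0$, stability gives
\[
[F_n]<\alpha,\qquad [A_i]<\mu_0\ \text{ for all }i,\qquad [A]<\beta<[E].
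\]
Put $H:=E\setminus A$. Then $Q(H)>0$, the function $R$ is constant on $H$, and $[H]>\beta$. This proves \eqref{piv1} and \eqref{piv2}, with $L=F_n$.
\end{proof}

The last lemma turns such a configuration into an optimal contract.

\begin{lemma}\label{lem:verify}
Let $(G_i)$ be a finite or countable chain of distinct events of positive $Q$-measure, with a distinguished member $G_*$. Let
\[
R=\sum_i r_i\one_{G_i},\qquad Y=\sum_i y_i\one_{G_i},\qquad \E_Q[Y]=\pi,
\]
where the coefficients are nonnegative and summable and $\E_Q[R]>0$. Suppose that $[G_*]>0$ at $R$, and that for each $i\ne *$ one of the following holds at $R$:
\[
[G_i]<[G_*]\text{ and }y_i=0,\qquad\text{or}\qquad [G_i]>[G_*]\text{ and }r_i=0.
\]
Then $Y$ is the unique optimal indemnity in $\hI$ for the loss $X:=R+Y$.
\end{lemma}

\begin{proof}
Let $J_i$ be the interval of length $r_i+y_i$ with left endpoint $\sum_{j:\,G_j\supsetneq G_i}(r_j+y_j)$. These intervals have disjoint interiors. For each state $s$, those with $s\in G_i$ fill $[0,X(s)]$ up to a null set. The retentions of indemnities in $\hI$ are therefore exactly the functions $R'=\sum r_i'\one_{G_i}$ with $0\le r_i'\le r_i+y_i$.

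Fix a subgradient at $R$ and put $\mu:=[G_*]$. If $R'$ is feasible, then
\[
\Phi(R')-\Phi(R)\ge\mu\,\E_Q[R'-R]+\sum_{i\ne*}(r_i'-r_i)\,Q(G_i)\,([G_i]-\mu).
\]
All terms on the right are nonnegative. If they all vanish, then $r'_i=r_i$ for $i\ne*$ and $\E_Q[R']=\E_Q[R]$, so that $R'=R$.
\end{proof}

\begin{theorem}\label{thm:wild}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold and that $\C$ is not closed under capping. Fix $u$, $W_0$ and $\Pi_0$.
\begin{enumerate}[label=(\alph*)]
\item There are $a_0,\varepsilon_0>0$ with the following property. Let $(a_n,b_n)_{n\geq1}$ be a finite or infinite sequence of pairs of positive numbers with $\sum(a_n+b_n)<\varepsilon_0$. Then some countably valued loss $X$ has a unique optimal indemnity $I(X)$ in $\hI$, where $I$ vanishes on $[0,a_0]$ and then has slopes $0,1,0,1,\dots$ on consecutive intervals of lengths $a_1,b_1,a_2,b_2,\dots$. This indemnity is not optimal in $\I$.
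\item There is a loss with a continuous distribution under $Q$, and there are intervals $J_1<J_2<\cdots$, such that every optimal $I(X)$ in $\hI$ has average slope above $2/3$ on $J_1,J_3,\dots$ and below $1/3$ on $J_2,J_4,\dots$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:free}(c), condition \eqref{fail} holds. Take $R,A,L,H,\alpha,\beta$ from Lemma~\ref{lem:pivot}. Let $z_-$ be the largest value of $R$ off $A$, and let $z_+$ be its smallest value on $A$. We prove (a) here and (b) in Appendix~\ref{app}.

Put $a_0:=z_-$, $\varepsilon_0:=\min(z_+-z_-,\pi)$ and $z_n:=z_-+a_1+\dots+a_n$. At stage $n=1,2,\dots$ we make two transfers:
\begin{enumerate}[label=(\roman*)]
\item transfer an event $L_n\subset L$ down to level $z_n$, and remove it from $L$ and from $A$;
\item transfer an event $H_n\subset H$ up to level $z_n$, and remove it from $H$.
\end{enumerate}
The symbols $R,A,L,H$ always denote the current objects. Each set $A'$ in \eqref{piv2} is updated as $\{R\ge z\}$, where $z$ is the smallest value that $R$ originally took on it. Let $C_n$ be the union of $A$ and of all the events $L_i,H_i$ with $i\ge n$ that have been chosen so far, and let $E_n:=C_n\setminus L_n$.

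By Lemma~\ref{lem:tools}, after (i) we have $[L_n]<\alpha<[A]$ and $C_n=A\cup L_n$. After (ii) we have $[H_n]>\beta>[A]$ and $E_n=A\cup H_n$. The two transfers thus create the strict inequalities
\begin{equation}\label{alt}
[C_n]<[A]\qquad\text{and}\qquad[E_n]>[A].
\end{equation}
At any time only finitely many inequalities have been created, and each has a positive radius of stability. We choose the later events so small that their total effect stays within every such radius, and so that all level sets keep positive $Q$-measure. Then \eqref{piv1}, \eqref{piv2} and all the inequalities \eqref{alt} hold at every later stage and also in the limit. The limit exists pointwise, since no state is transferred twice.

In the limit, the sets $A'$ together with $C_1\supset E_1\supset C_2\supset E_2\supset\dots\supset A$ form a chain. The function $R$ is a nonnegative combination of their indicators. Its coefficient is $a_n$ on $C_n$ and $0$ on $E_n$. Put
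\[
Y:=\sum_n b_n\one_{E_n}+y\one_A,\qquad X:=R+Y,
\]
where $y>0$ is chosen so that $\E_Q[Y]=\pi$. This is possible because $\sum b_n<\pi$. By Lemma~\ref{lem:verify} with $G_*=A$, the indemnity $Y$ is the unique optimum in $\hI$. It does not increase over $[0,a_0]$ or over the interval of length $a_n$ attached to $C_n$. It increases by $b_n$ over the interval of length $b_n$ attached to $E_n$. This forces the stated slopes.

Finally, $v:=\one_L/Q(L)-\one_A/Q(A)$ is a function of $X$ with $Q$-mean zero that vanishes off $A$. On $A$ we have $R\ge z_+>0$ and $X-R\ge y>0$. So $R+tv$ is a feasible retention in $\I$ for small $t>0$. The directional derivative of $\Phi$ at $R$ along $v$ is the maximum of $[L]-[A]$ over $\partial\Phi(R)$, which is negative. Hence $Y$ is not optimal in $\I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:free} shows that (a) implies (b). Since the deductible belongs to $\hI$, (b) implies (c), (d) and (e). If (a) fails, then Theorem~\ref{thm:wild}(a) contradicts (c) and (d), and Theorem~\ref{thm:wild}(b) contradicts (e).
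\end{proof}

\begin{remark}
Theorem~\ref{thm:wild} concerns exact optimality. The layers are placed on a range of losses of small probability, so the gain from using all of them may be small. The welfare cost of the deductible is bounded by Theorem~\ref{thm:free}(a).
\end{remark}

\begin{remark}
Assumption~\ref{A2} cannot be dropped from Theorem~\ref{thm:main}. Let $u$ be linear, and let $\C$ consist of the single prior $(1-\varepsilon)Q+\varepsilon\delta_{s_0}$ with $0<\varepsilon<1$. This set does not contain $Q$, so it is not closed under capping. The DM spends the whole budget and maximizes $I(X(s_0))$. In $\hI$, this is achieved by a single layer, which either ends at $X(s_0)$ or starts at $0$. Thus (e) holds and (a) fails.
\end{remark}

\section{The Case of General Concave Preferences}\label{sec:general}

The dichotomy does not depend on the maxmin form. Let $\C$ satisfy Assumptions~\ref{A1} and~\ref{A2}. Properties \ref{P1} and \ref{P2} then also hold for
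\[
\Phi(R)=\sup_{P\in\C}\big(\E_P[\ell(R)]-\chi(P)\big)\qquad\text{and}\qquad
\Phi(R)=-\int_\C\phi\big(\E_P[u(W_0-\Pi_0-R)]\big)\,d\zeta(P).
\]
In the first formula, $\chi:\C\to[0,\infty)$ is a penalty, and we obtain variational preferences \cite{MMR}. In the second, $\phi:\mathbb R\to\mathbb R$ is increasing and concave and $\zeta$ is a probability on $\C$, and we obtain smooth preferences \cite{KMM}.

\begin{theorem}
Let $\nu$ be an atomless probability with $Q\le2\nu$, and let $\Phi:B(\Sigma)\to\mathbb R$ be any functional that satisfies \ref{P1} and \ref{P2}. Then either the deductible solves Problem~\eqref{prob} in $\I$ for every loss, or both conclusions of Theorem~\ref{thm:wild} hold.
\end{theorem}

\begin{proof}
If \eqref{fail} holds, the proof of Theorem~\ref{thm:wild} applies unchanged. Suppose that it does not hold, and let $R$ be a feasible retention for a loss $X$. Scaling $R$ down if necessary, we may assume that $\E_Q[R]=\E_Q[X\wedge d]$. Since $R\le X$ and $Q(X\ge d)>0$, this forces $Q(R\ge d)>0$.

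The set $K:=\{g:\ R\wedge d\le g\le d,\ \E_Q[g]=\E_Q[R]\}$ is convex and weakly compact in $L^1(\nu)$, and it contains $X\wedge d$. As $\nu$ is atomless, each extreme point $g$ of $K$ equals either $R\wedge d$ or $d$ almost everywhere. It is then the flattening of $R$ on $\{g=d\}$, so $\Phi(g)\le\Phi(R)$. The set $\{g\in K:\Phi(g)\le\Phi(R)\}$ is convex and closed in $L^1(\nu)$, hence weakly closed. By the Krein--Milman theorem it equals $K$. In particular, $\Phi(X\wedge d)\le\Phi(R)$.
\end{proof}

\section{Examples}\label{sec:ex}

We return to MEU preferences and apply the capping criterion.

\begin{example}[Divergence balls around $Q$]
Let $\varphi(s,t)\ge0$ be measurable in $s$, and convex and continuous in $t\ge0$, with $\varphi(s,1)=0$. Suppose that $\varphi(s,t)=\varphi_0(t)$ for $t\ge1$, where $\varphi_0(t)/t\to\infty$ as $t\to\infty$. Put
\[
\C:=\Big\{P\ll Q:\ \int\varphi\Big(s,\frac{dP}{dQ}(s)\Big)\,dQ(s)\le\delta\Big\}.
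\]
Let a density $p'$ cap a density $p$ with constant $c$, and let $\lambda$ be the right derivative of $\varphi_0$ at $c$. Almost everywhere, either $p'=c<p$ or $p\le p'\le c$. In both cases $\varphi(s,p')-\varphi(s,p)\le\lambda(p'-p)$. Integrating shows that $\C$ is closed under capping, so the deductible is optimal for every loss.

The choice $\varphi(s,t)=t^\alpha-1-\alpha(t-1)$, with $\alpha>1$, gives the R\'enyi balls considered in \cite{BBG}. In general, $\varphi$ may depend on the state for $t<1$, and $\C$ need not be law-invariant. The penalty for raising a probability is then uniform across states, while the penalty for lowering one is not.
\end{example}

\begin{example}[Finitely many models]
Suppose that $\C\ne\{Q\}$ is compact in total variation, as is the convex hull of finitely many priors. Then $\C$ is not closed under capping. Indeed, take $P\in\C$ with $P\ne Q$, and take $c>1$ with $\E_Q[p\wedge c]<1$. There is $\theta\in(0,1)$ such that $p\wedge c+\theta(c-p)_+$ is a density. Let $\sigma_1,\sigma_2,\dots$ be independent symmetric signs under the atomless probability proportional to $(c-p)_+\,dQ$. The densities
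\[
p\wedge c+\big(\theta+\min(\theta,1-\theta)\,\sigma_n\big)(c-p)_+
\]
all cap $P$, and they are at a fixed positive distance from one another. They cannot all lie in $\C$. If the priors are atomless, Theorem~\ref{thm:wild} therefore applies.
\end{example}

The last two examples use an observation about the density \eqref{cap}. For any event $B$ with $Q(B)>0$, it gives a probability $P'$ with $P'(B)\geq P(B)$. Hence, if $\C$ is closed under capping,
\begin{equation}\label{prop}
\bar v(B):=\max_{P\in\C}P(B)\ \text{ is attained by a prior that is proportional to $Q$ on $B$.}
\end{equation}

\begin{example}[R\'enyi balls around another center]
Let $\C$ be a R\'enyi ball of order $\alpha\in(1,\infty)$ around a probability $P_0$ equivalent to $Q$. If $P_0(B)>0$ is small, strict convexity shows that the prior maximizing $P(B)$ is unique and is proportional to $P_0$ on $B$. So \eqref{prop} forces $dQ/dP_0$ to be constant on every small event. Thus $\C$ is closed under capping only if $P_0=Q$, however large the radius is.
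\end{example}

\begin{example}[Ambiguity that restores the deductible]\label{ex:core}
Suppose that all priors are absolutely continuous with respect to $Q$, and that $\C$ is the core of its upper probability, that is, $\C=\{P:P\le\bar v\}$. Then $\C$ is closed under capping if and only if
\begin{equation}\label{star}
\frac{\bar v(A)}{Q(A)}\ge\frac{\bar v(B)}{Q(B)}\qquad\text{whenever }A\subset B\text{ and }Q(A)>0.
\end{equation}
Necessity follows from \eqref{prop}. Conversely, let $P'$ cap $P\in\C$ with constant $c$, let $Q(A)>0$, and put $B:=A\cup\{p>c\}$. Off $B$ we have $P'\ge P$, so $P'(B)\le\bar v(B)$. On $B\setminus A$ the density of $P'$ takes its largest possible value $c$. Hence
\[
\frac{P'(A)}{Q(A)}\le\frac{P'(B)}{Q(B)}\le\frac{\bar v(B)}{Q(B)}\le\frac{\bar v(A)}{Q(A)},
\]
and $P'\in\C$. When $\bar v$ is a distortion of $Q$ itself, \eqref{star} is a star-shapedness condition of the kind known from rank-dependent utility (see \cite{Vergnaud}).

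Now let $\C$ be the core of $\bar v=P_0^{\,\gamma}$, where $0<\gamma<1$, and let $q:=dQ/dP_0$ be bounded and bounded away from zero. Then the deductible is optimal for every loss if and only if
\[
\gamma\,\esssup q\le\essinf q.
\]
Indeed, if this inequality holds, Bernoulli's inequality gives
\[
\frac{Q(B)}{Q(A)}\ge1+\gamma\,\frac{P_0(B\setminus A)}{P_0(A)}\ge\Big(\frac{P_0(B)}{P_0(A)}\Big)^{\gamma},
\]
which is \eqref{star}. If it fails, take $A$ where $q$ is close to its supremum, and take $B\setminus A$ much smaller than $A$ and located where $q$ is close to its infimum. This violates \eqref{star}. For instance, with $\gamma=1/2$, Arrow's theorem holds exactly when the likelihood ratio between the two reference beliefs varies by a factor of at most two.
\end{example}

\section{Conclusion}\label{sec:concl}

For a risk-neutral insurer with an atomless belief, Arrow's theorem holds under MEU exactly when the set of priors is closed under capping. If the priors are atomless, the no-sabotage condition does not enlarge this class, and neither does the freedom to use finitely many layers or coinsurance rates. Outside the class, a theorem that asserts a simple optimal contract must therefore restrict how the loss is related to the priors.

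We have not treated a risk-averse insurer. Nor have we treated sets of priors that violate Assumption~\ref{A1}, such as full Wasserstein balls.

\appendix
\section{Proof of Theorem~\ref{thm:wild}(b)}\label{app}

Take $R,A,L,H$ from Lemma~\ref{lem:pivot}, and $z_-,z_+$ as in the proof of part (a). Put
\begin{gather*}
y:=\pi/Q(A),\qquad X_0:=R+y\one_A,\qquad m:=\E_Q[R],\qquad M:=\sup X_0+1,\\
b:=z_++y,\qquad\eta:=\tfrac14\min(z_+-z_-,\,y),\qquad t_0:=z_-+\eta.
\end{gather*}
The loss $X_0$ takes the values $z_-$ and $b$, and no value between them. By Lemma~\ref{lem:verify}, $R$ is its unique optimal no-sabotage retention.

\subsection*{Step 1: nearby losses}
Let $\mathcal R$ be the compact set of nondecreasing $1$-Lipschitz functions $r$ on $[0,M]$ with $r(0)=0$. For $X$ with values in $[0,M]$ and $\E_Q[X]>m$, let $O(X)$ be the set of minimizers of $\Phi(r(X))$ over $r\in\mathcal R$ subject to $\E_Q[r(X)]\ge m$. The identity satisfies this constraint strictly. By Berge's theorem, $O$ has nonempty compact values and is upper hemicontinuous for the $L^1(\nu)$ distance.

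By the Kuhn--Tucker theorem, for each $r\in O(X)$ there are $\mu\ge0$ and $\xi\in\partial\Phi(r(X))$ with the following properties. First, $\mu(\E_Q[r(X)]-m)=0$. Second, with $k:=\xi-\mu Q$,
\begin{equation}\label{KT}
r\ \text{ minimizes }\ \int \hat r(X)\,dk=\int_0^M\hat r'(x)\,k(X>x)\,dx\ \text{ over }\hat r\in\mathcal R.
\end{equation}
Hence $r'=0$ a.e.\ where $k(X>x)>0$, and $r'=1$ a.e.\ where $k(X>x)<0$.

Every $r\in O(X_0)$ satisfies $r(X_0)=R$, and so $r(b)-r(z_-)=z_+-z_-$. By upper hemicontinuity, stability and \eqref{piv1}, there is an open neighborhood $N$ of $X_0$ such that, for all $X\in N$ and $r\in O(X)$,
\begin{gather}
2\eta<r(b)-r(t_0)<b-t_0-2\eta,\label{frac}\\
[L\cap\{X>t_0\}]<[\{X>t_0\}]<[H\cap\{X\le t_0\}]\quad\text{at }r(X).\label{res}
\end{gather}
We also take $N$ so small that $Q(X>t_0)$ is bounded away from zero on it.

Suppose that $X\in N$ has no values in $(t_0,b)$. Then $k(X>x)=k(X\ge b)$ on that interval, and \eqref{frac} forces
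\begin{equation}\label{zero}
k(X\ge b)=0.
\end{equation}
Thus $\mu=[\{X\ge b\}]$. This number is bounded uniformly over $N$. It is positive by \eqref{res}, so the constraint binds. By \eqref{res} again, the density $\kappa:=dk/d\nu$ is negative on a nonnull part of $\{X\ge b\}$ and positive on a nonnull part of $\{X\le t_0\}$.

\subsection*{Step 2: creating one interval}
Let $X\in N$ have no values in $(s,b)$, and let $z_-\le s<t<t_0$. For an event $D$, put $\tilde X:=t\one_D+X\one_{S\setminus D}$. We claim that each of the following can be achieved with $\nu(D)$ arbitrarily small:
\begin{enumerate}[label=(\roman*)]
\item $\tilde r(t)-\tilde r(s)<(t-s)/3$ for all $\tilde r\in O(\tilde X)$;
\item $\tilde r(t)-\tilde r(s)>2(t-s)/3$ for all $\tilde r\in O(\tilde X)$.
\end{enumerate}

Choose $r\in O(X)$ that is affine on $[s,b]$, which is possible because $X$ has no values in $(s,b)$. Its slope there is positive, by \eqref{frac}. Fix the associated $\xi,\mu,k,\kappa$. Let $D$ be so small that $\tilde X\in N$, and let $\tilde r\in O(\tilde X)$, with associated $\tilde\xi,\tilde\mu,\tilde k$. Both constraints bind. Monotonicity of the subdifferential, followed by \eqref{KT} for each of the two losses, gives
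\[
0\le\int\big(\tilde r(\tilde X)-r(X)\big)\,d(\tilde k-k)
\le\int\big(r(\tilde X)-r(X)\big)\,d\tilde k+\int\big(\tilde r(X)-\tilde r(\tilde X)\big)\,dk.
\]
The last two integrands vanish off $D$, so
\begin{equation}\label{comp}
\int_D\big(r(t)-r(X)\big)\,d\tilde k\ \ge\ \int_D\big(\tilde r(t)-\tilde r(X)\big)\,dk.
\end{equation}
Also, by \eqref{zero}, we have $\tilde k(\tilde X>x)=\tilde k(D)$ for $s<x<t$.

For (i), choose $\gamma>0$ such that $\{X\le s,\ \kappa\ge\gamma\}$ is nonnull. Given $\varepsilon>0$, take a small nonnull subset $D$ of it on which $r(t)-r(X)$ lies in an interval $[w,w+\varepsilon]$ with $w>0$. Suppose that $\tilde r(t)-\tilde r(s)\ge(t-s)/3$. Since $\tilde\xi\ge0$, inequality \eqref{comp} yields
\[
(w+\varepsilon)\,\tilde k(D)+\varepsilon\tilde\mu\,Q(D)\ge\gamma\,(t-s)\,\nu(D)/3.
\]
Recall that $Q\le2\nu$ and that $\tilde\mu$ is bounded. If $\varepsilon$ was chosen small enough, then $\tilde k(D)>0$. But then $\tilde r$ is constant on $[s,t]$, a contradiction.

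For (ii), choose $\gamma>0$ such that $\{X\ge b,\ \kappa\le-\gamma\}$ is nonnull. Take a small nonnull subset $D$ of it on which $r(X)-r(t)\in[w,w+\varepsilon]$, with $w>0$. On $D$ we have $\tilde r(X)-\tilde r(t)\ge2\eta$, by \eqref{frac}. So \eqref{comp} yields
\[
w\,\tilde k(D)-\varepsilon\tilde\mu\,Q(D)\le-2\eta\gamma\,\nu(D).
\]
For small $\varepsilon$ this gives $\tilde k(D)<0$, and hence $\tilde r'=1$ a.e.\ on $(s,t)$. The claim is proved.

\subsection*{Step 3: iteration}
Let $U:S\to[0,1]$ be uniformly distributed under $Q$. Start with $X_1:=X_0+\varepsilon_1U\in N$ and $s_1:=z_-+\varepsilon_1<t_0$. Given $X_n\in N$ with no values in $(s_n,b)$, choose $t_n\in(s_n,t_0)$. Apply Step~2 to $J_n:=[s_n,t_n]$, using (i) for odd $n$ and (ii) for even $n$. On the resulting event $D_n$, replace the value $t_n$ by $t_n+\varepsilon_{n+1}U$, where $s_{n+1}:=t_n+\varepsilon_{n+1}<t_0$. Call the result $X_{n+1}$.

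By upper hemicontinuity, properties (i) and (ii) persist under small changes of the loss in $L^1(\nu)$. We choose $\nu(D_n)$ and $\varepsilon_{n+1}$ to decrease so fast that all later losses, and their limit $X_\infty$, lie in $N$ and retain every property created earlier. We may take $X_\infty$ to have no values in $(t_0,b)$.

Each $X_n$ has a continuous distribution under $Q$, and $Q(X_n\ne X_\infty)\to0$. So $X_\infty$ has a continuous distribution too. For every $r\in O(X_\infty)$, the indemnity $I(x)=x-r(x)$ has the required average slopes on the intervals $J_n$.

\subsection*{Step 4: matching the premium}
The set $O(X)$ describes the solutions of Problem~\eqref{prob} when $\E_Q[X]=m+\pi=\E_Q[X_0]$. To restore this equality, put $X:=X_\infty+\sigma\one_{\{X_\infty\ge b\}}$ for a suitable $\sigma\in\mathbb R$. If the perturbations above were small enough, then $|\sigma|<\eta$. The distribution of $X$ is still continuous.

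The feasible retentions for $X$ and for $X_\infty$ differ in one constraint only. The increment of the retention across the gap above $t_0$ is at most $b-t_0+\sigma$ for $X$, and at most $b-t_0$ for $X_\infty$. By \eqref{frac}, every solution for $X_\infty$ satisfies both bounds strictly. By convexity, these are exactly the solutions of the problem in which the bound is removed, and hence they are exactly the solutions for $X$. The intervals $J_n$ lie below $t_0$ and are unaffected. This completes the proof.\hfill$\square$

\end{document}
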